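# COMPUTING PROPER EQUILIBRIA IN ALMOST STABLE COMPONENTS FOR EXTENSIVE TWO-PERSON GAMES

Claude

*Autonomous unpublished manuscript*

This paper gives a pivoting algorithm for extensive two-person games with perfect recall that leads from any starting vector to a normal form proper equilibrium. The component of normal form perfect equilibria that contains it withstands every tremble in a prescribed finite list. Suppose the list consists of at least $(n\ln 2+\ln(1/\gamma))/\delta$ independent samples from any distribution, where $n$ is the number of sequences. Then, with probability at least $1-\gamma$, the component passes the stability test of Kohlberg and Mertens for all trembles outside a set of probability at most $\delta$. The tableau has $O(n\log n)$ rows. No polynomial bound on the number of pivots is claimed. For games with rational data and finitely many equilibrium outcomes, finding a proper equilibrium whose outcome withstands a rational list is in PPA. Finding an exactly stable outcome of such a game is not, unless the polynomial hierarchy collapses.

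**Keywords:** Extensive game, linear complementarity, proper equilibrium, sequence form, strategic stability.

## 1. Introduction

We describe an algorithm that finds a normal form proper equilibrium of an extensive two-person game with perfect recall, in a component that with high probability is stable against almost all trembles. Here "almost all" refers to a probability distribution and a positive tolerance, both chosen by the user. The algorithm is exact, can be started anywhere, and uses a tableau whose dimension is nearly linear in the size of the game tree.

Our point of departure is the theorem of von Stengel, van den Elzen, and Talman (2002, Theorem 5.1). They apply the algorithm of Lemke (1965) to the sequence form and show that a completely mixed starting vector leads to a normal form perfect equilibrium. The starting vector acts as a tremble. It fixes the relative probabilities of mistakes, and the computed equilibrium survives small mistakes made in these proportions.

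Later work has reached stronger refinements. Miltersen and Sørensen (2010) compute quasi-perfect equilibria, Farina and Gatti (2017) extensive form perfect equilibria, and Hansen and Lund (2021) quasi-proper equilibria. Sørensen (2012) computes a proper equilibrium of a bimatrix game. For extensive games, Zhang, Anagnostides, Fragkia, Balcan, and Sandholm (2026) and Hou, Cao, and Dang (2026) characterize normal form properness in terms of sequences. The former deduce that the two-person problem is PPAD-complete, and the latter construct smooth paths that converge to a proper equilibrium.

Each of these refinements asks for robustness against one suitably chosen sequence of trembles. A proper equilibrium may belong to a component that nearly every tremble destroys (see Section 4). Kohlberg and Mertens (1986) require instead that a set of equilibria withstand all trembles. The closest pivoting method for this requirement is that of Wilson (1992). It uses the normal form, which can be exponentially large, and tests a fixed list of perturbations that each favor one pure strategy.

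Our main result, Theorem 5.5, strengthens the theorem of von Stengel, van den Elzen, and Talman in three ways. The starting vector need not be completely mixed. The equilibrium is normal form proper. And with high probability its component withstands a fraction $1-\delta$ of all trembles of the normal form. To our knowledge, no earlier pivoting method has the last property, even for bimatrix games. For generic payoffs a component has a single outcome, so the guarantee applies to the outcome of the computed equilibrium.

The proof has two parts. First, one path can be made to end in a component that withstands any given list of trembles, and at a proper equilibrium of that component. For this we combine Wilson's idea of changing the perturbation along the path with a ranking of mistakes that is carried in the higher order terms of the same tableau. Second, the sequence form shows that there are at most $2^n$ components, although the normal form may have doubly exponentially many supports. A random list of length $O(n/\delta)$ is therefore likely to eliminate every component that fails for more than a fraction $\delta$ of the trembles. This step is the "Occam's razor" argument of learning theory (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1987).

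Section 2 defines trembles and stability in the sequence form. Section 3 states the algorithm, and Section 4 gives an example. The main theorem is proved in Section 5. Section 6 treats the complexity of the problem for games with finitely many equilibrium outcomes. Section 7 relates the method to others.

## 2. The sequence form and its perturbations

Let $\Gamma$ be a finite extensive two-person game with perfect recall, possibly with chance moves. We use the sequence form as in von Stengel (1996). An information set $h$ has the choice set $C_h$ and is reached by the sequence $\sigma_h$ of its player's own choices. The set $S_i$ consists of the empty sequence $\emptyset$ and the sequences $\sigma_hc$ of player $i$. Let $n=|S_1|+|S_2|$. We usually state definitions and lemmas for player 1 only.

The *realization plans* of player 1 are the vectors $x\ge0$ with

$$x_\emptyset=1,\qquad \sum_{c\in C_h}x_{\sigma_hc}-x_{\sigma_h}=0\quad\text{for all his information sets }h. \tag{2.1}$$

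We write these equations as $Ex=e$, and those of player 2 as $Fy=f$. The sets of plans are $X$ and $Y$, and the payoffs are $x^\top Ay$ and $x^\top By$. For a pure strategy $\pi$, let $\pi[\sigma]=1$ if $\pi$ prescribes all choices in $\sigma$, and $\pi[\sigma]=0$ otherwise. A mixed strategy $\mu$ has the plan $\sum_\pi\mu(\pi)\pi[\cdot]$. Every plan arises in this way, and the positive plans are those of the completely mixed strategies. The *outcome* of a pair of plans is the induced distribution on the leaves.

A pair of completely mixed strategies is *$\alpha$-proper* if $\mu(\pi)\le\alpha\mu(\pi')$ whenever $\pi$ earns less than $\pi'$ against the opponent's strategy. A *proper* equilibrium is a limit of such pairs as $\alpha\to0$ (Myerson, 1978). We call a pair of plans *normal form proper* or *normal form perfect* if it comes from a proper or perfect equilibrium of the normal form. We use the following fact about two-person games (van Damme, 1987, Section 3.2): an equilibrium is perfect if and only if each of its two strategies is a best response to some completely mixed strategy.

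Given $\bar y\in Y$, backward induction yields a vector $u$ such that

$$r=E^\top u-A\bar y\ge0,\qquad r_\emptyset=0,\qquad \min_{c\in C_h}r_{\sigma_hc}=0\quad\text{for all }h. \tag{2.2}$$

Namely, the value of a sequence $\sigma$ is $(A\bar y)_\sigma+\sum_{h:\sigma_h=\sigma}u_h$, the number $u_h$ is the largest value of a sequence $\sigma_hc$, and the first component $u_0$ is the value of $\emptyset$. Then

$$x^\top A\bar y=u_0-r^\top x\qquad(x\in X), \tag{2.3}$$

so $x$ is a best response if and only if $r^\top x=0$. We call $r$ the vector of *regrets*. Let $T_{\tau\sigma}=1$ if $\tau$ is a prefix of $\sigma$ (possibly $\sigma$ itself), and $T_{\tau\sigma}=0$ otherwise. The *losses* are $\ell=T^\top r$. Thus $\ell_\sigma$ is the sum of the regrets along $\sigma$.

A *tremble* is a pair $\eta=(p,q)$ where $p$ and $q$ are nonnegative multiples of elements of $X$ and $Y$. If $p_\emptyset,q_\emptyset\le1$, the perturbed game $\Gamma(\eta)$ has the strategy sets

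$$\{\bar x\in X\mid \bar x\ge p\},\qquad\{\bar y\in Y\mid\bar y\ge q\}.$$

These are exactly the perturbations of the normal form by lower bounds on the probabilities of pure strategies, written in terms of plans.

A set $K$ of equilibria *withstands* $\eta$ if, for some sequence of positive numbers $t\to0$, equilibria of $\Gamma(t\eta)$ converge to a point of $K$. Let $R(K)$ be the set of trembles that $K$ withstands.

A closed set $K$ of equilibria is *stable* if each of its neighborhoods contains an equilibrium of $\Gamma(\eta)$ for all sufficiently small $\eta>0$. By compactness, it makes no difference whether this is expressed in plans or in mixed strategies. It is the defining property of Kohlberg and Mertens (1986), without their requirement of minimality.

**Lemma 2.1:** *(a) The set of normal form perfect equilibria has at most $2^n$ connected components, and they are closed.*

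*(b) For any set $K$ of equilibria, $R(K)$ is a union of at most $2^n$ closed convex cones.*

*(c) A closed set of equilibria is stable if and only if it withstands every tremble.*

**Proof:** For $I\subseteq S_1$ and $J\subseteq S_2$, let $Q_{IJ}$ be the set of triples $(\eta,\bar x,\bar y)$ of a tremble and two plans such that, for some $u$ and $v$,

- $\bar x-p$ and $\bar y-q$ are nonnegative and vanish outside $I$ and $J$, respectively;
- $E^\top u-A\bar y$ and $F^\top v-B^\top\bar x$ are nonnegative and vanish on $I$ and $J$, respectively.

Each $Q_{IJ}$ is a bounded projection of a polyhedron, hence a polytope. By linear programming duality, $(\bar x,\bar y)$ is an equilibrium of $\Gamma(\eta)$ if and only if $(\eta,\bar x,\bar y)$ lies in one of these $2^n$ polytopes. Let $Q^0_{IJ}$ be the section at $\eta=0$.

(a) A perfect equilibrium $(x,y)$ with supports $I,J$ lies in $Q^0_{IJ}$. The regrets against some positive plan of player 2 vanish on $I$, so every plan supported in $I$ is a best response to that positive plan. The same holds for $J$. Hence all of $Q^0_{IJ}$ is perfect. The perfect equilibria therefore form a union of some of the polytopes $Q^0_{IJ}$.

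(b) Consider the pairs $I,J$ for which $Q^0_{IJ}$ meets $K$, and let $P_{IJ}$ be the projection of $Q_{IJ}$ to the trembles. It is a polytope containing $0$, so its nonnegative multiples form a closed convex cone. If $K$ withstands $\eta$, then infinitely many members of the converging sequence belong to a single $Q_{IJ}$, so $\eta$ is in one of these cones. Conversely, if $\omega\in Q^0_{IJ}\cap K$ and $(\eta',\omega')\in Q_{IJ}$, then

$$(t\eta',\ t\omega'+(1-t)\omega)\in Q_{IJ}\qquad(0\le t\le1), \tag{2.4}$$

so $K$ withstands all nonnegative multiples of $\eta'$. Thus $R(K)$ is the union of these cones.

(c) A stable set withstands all positive trembles by compactness, and hence all trembles by (b). For the converse, choose $\rho>0$ so that each $P_{IJ}$ in (b) contains all points of its cone of norm at most $\rho$. If $0<\|\eta\|\le\rho$, apply (2.4) with $\eta'=\rho\eta/\|\eta\|$ and $t=\|\eta\|/\rho$. This gives an equilibrium of $\Gamma(\eta)$ at distance $O(\|\eta\|)$ from $K$. ∎

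Let $\nu$ be a Borel probability distribution on the trembles. We call $K$ *$(\nu,\delta)$-stable* if

$$\nu(R(K))\ge1-\delta .$$

Suppose $\nu$ gives positive probability to every nonempty relatively open cone of trembles. Then, by Lemma 2.1, a closed set is $(\nu,0)$-stable exactly when it is stable.

## 3. The algorithm

We first let each player distribute a fixed stock of small mistakes among his sequences. Number the sequences of player 1, let $0\le\varepsilon<1/2$, and put

$$w=(\varepsilon^2,\varepsilon^3,\dots,\varepsilon^{|S_1|+1})^\top.$$

Let $\Pi(w)$ be the convex hull of the permutations of $w$. We describe it by the construction of Goemans (2015), which Sørensen (2012) used for bimatrix games.

A *sorting network* is a list of pairs $(i,j)$ with $i<j$ that sorts every vector into decreasing order if, for each pair in turn, the larger of the two entries is put in position $i$. Networks of length $O(n\log n)$ can be constructed in polynomial time (Ajtai, Komlós, and Szemerédi, 1983).

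Start with $w$ and go through the list backwards. At the pair $(i,j)$, with current vector $v$, transfer an amount between $0$ and $v_i-v_j$ from position $i$ to position $j$. Let $a$ be the vector of transfers, $a'$ the slacks in their upper bounds, and $\lambda$ the final vector. With fixed integer matrices $U,U',V$, this reads

$$Ua+a'=U'w,\qquad a,a'\ge0,\qquad\lambda=w+Va. \tag{3.1}$$

**Lemma 3.1:** *The vectors $\lambda$ allowed by (3.1) are the points of $\Pi(w)$. If $w=0$, then $a=a'=0$.*

**Proof:** A transfer replaces $v$ by a convex combination of $v$ and a permutation of $v$. So all current vectors are in $\Pi(w)$, which also gives the second claim. Any permutation of $w$ is obtained by undoing the exchanges that sort it, and the allowed set is convex. ∎

In the *ranked game* $\Gamma_\varepsilon(\eta)$, player 1 chooses $x\ge0$ and $a,a'$ subject to (3.1) and

$$E\bar x=e,\qquad\text{where }\ \bar x=x+T\lambda+p. \tag{3.2}$$

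Player 2 chooses corresponding variables that define $\bar y$. The payoffs are $\bar x^\top A\bar y$ and $\bar x^\top B\bar y$. By Lemma 3.1, $\Gamma_0(\eta)$ is the game $\Gamma(\eta)$.

Select one choice $c(h)$ at every information set. For each $\lambda\in\Pi(w)$, equation (3.2) has a unique solution $x$ that vanishes except at $\emptyset$ and the sequences $\sigma_hc(h)$. It is given by

$$\begin{aligned}x_\emptyset&=1-p_\emptyset-\sum_\sigma\lambda_\sigma,\\ x_{\sigma_hc(h)}&=x_{\sigma_h}+(T\lambda)_{\sigma_h}-\sum_{c\in C_h}(T\lambda)_{\sigma_hc}\ \ge\ x_{\sigma_h}+\lambda_{\sigma_h}.\end{aligned} \tag{3.3}$$

These entries are positive if $\varepsilon>0$ and $p_\emptyset\le1-\varepsilon$.

Collect $x,a,a'$ and the variables of player 2 in a vector $z$, and write all their equations as $Gz=g$. Let $Mz+b$ list the derivatives of each player's payoff with respect to his own variables. By duality, $z$ is an equilibrium of $\Gamma_\varepsilon(\eta)$ if and only if there are $u,s$ with

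$$Gz=g,\qquad G^\top u-Mz-s=b,\qquad z,s\ge0,\qquad z^\top s=0. \tag{3.4}$$

The matrices $G$ and $M$ do not depend on $\varepsilon$ or $\eta$. The vectors $g$ and $b$ are affine functions of $\eta$ and the two players' vectors $w$. The system has $m=O(n\log n)$ linear equations, one for each component of $u$ and one for each pair $(z_i,s_i)$.

Fix a selection of choices for both players. Let $I_0$ index $x_\emptyset$, $y_\emptyset$, the selected sequences, and both players' slacks $a'$. The corresponding columns of $G$ form a nonsingular matrix, which is triangular in a suitable order. Let $d$ be the vector that is $0$ on $I_0$ and $1$ elsewhere.

The input is a starting vector $\eta^0\in X\times Y$ and trembles $\eta^1,\dots,\eta^k$, where $k\ge0$. Put $\eta^{k+1}=0$. The right hand side of (3.4) varies with a parameter $t$ through the following *stages*.

| stage | tremble | range of $t$ |
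|---|---|---|
| $-1$ | $(1-\varepsilon)\eta^0$, with $b$ replaced by $b-td$ | $t\ge0$ |
| $0$ | $t\eta^0$ | $\varepsilon\le t\le1-\varepsilon$ |
| $j=1,\dots,k+1$ | $t\eta^{j-1}+(\varepsilon-t)\eta^j$ | $0\le t\le\varepsilon$ |

The lower end of stage $j$ is called *station $j$*. For $j\le k$ we identify it with the upper end of stage $j+1$, where the system is the same. At station $j\ge0$ the tremble is $\varepsilon\eta^j$.

To remove degeneracy, we add $(\varepsilon^{n+2},\dots,\varepsilon^{n+m+1})^\top$ to the right hand side throughout. The equations of stage $j$ then have the form

$$W(u,z,s)=\varphi^j(\varepsilon)+t\psi^j, \tag{3.5}$$

where $W$ and $\psi^j$ are constant and $\varphi^j$ is a vector of polynomials. A *solution* satisfies (3.5), the bounds on $t$, and the sign and complementarity conditions in (3.4).

A *pattern* sets one variable of each pair $(z_i,s_i)$ to zero. An *edge* is the set of all solutions with a given stage and pattern, if it is nonempty. A *node* is a solution that is at a station or has $z_i=s_i=0$ for some $i$.

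**Lemma 3.2:** *For all sufficiently small $\varepsilon>0$, exactly one edge is unbounded, and it is a ray in stage $-1$. Every other edge is a segment joining two nodes. Each node at station $k+1$ lies on one edge, and each other node lies on two.*

**Proof:** The coefficients of $\varphi^j$ include all $m$ unit vectors. So a nonzero linear function applied to $\varphi^j$ gives a nonzero polynomial. For small $\varepsilon$, it follows that $\varphi^j(\varepsilon)$ is not in the span of fewer than $m$ columns of $[W\ \psi^j]$. Likewise, the right hand side at a station is not in the span of fewer than $m$ columns of $W$.

A pattern leaves $m$ equations in $m+1$ unknowns. If they are solvable, they therefore have rank $m$ and define a line. The edge is cut from this line by the remaining sign constraints and the bounds on $t$. By the first paragraph, no two of these inequalities are tight together. If one is tight, the columns of the other $m$ unknowns form a basis, so the tight variable is not constant on the line. Hence every edge has positive length, and its nodes are exactly its endpoints.

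A node that is not at a station has exactly two patterns. A node at a station has one pattern, and lies on one edge in each adjacent stage. This gives the stated numbers of edges.

Now take a solution $(u,z,s,t)$ on an edge that is unbounded in the direction $(\Delta u,\Delta z,\Delta s,\Delta t)\ne0$. Let $z^0$ be the vector supported in $I_0$ with $Gz^0=Gz$. Without the terms that remove degeneracy, its entries on $I_0$ are given by (3.3) with $\lambda=w$ and by differences $w_i-w_j$ with $i<j$. For small $\varepsilon$ these are at least $\varepsilon^{n+1}$, uniformly in $t$. The extra terms change them by $O(\varepsilon^{n+2})$, so $z^0$ is positive on $I_0$.

We have $\Delta z,\Delta s,\Delta t\ge0$. Also $\Delta t=0$ except in stage $-1$, where $g$ is constant. So $G\Delta z=0$. Lemma 3.1 with $w=0$, followed by (2.1) with right hand side zero, gives $\Delta z=0$. Thus $\Delta s=G^\top\Delta u+d\,\Delta t$. The pattern implies $z^\top\Delta s=0$, and $d^\top z^0=0$. Therefore

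$$0\le (z^0)^\top\Delta s=(Gz)^\top\Delta u=-(d^\top z)\,\Delta t\le0.$$

So $\Delta s$ vanishes on $I_0$, which forces $\Delta u=0$. Then $\Delta t>0$, so $d^\top z=0$ and $z=z^0$. This determines the stage and the pattern.

Conversely, in stage $-1$, take $z=z^0$ and determine $u$ from $s_i=0$ for $i\in I_0$. This is a solution for all large $t$, and its edge is a ray because $t\ge0$. ∎

Every node is a basic solution for a constant basis matrix. Its coordinates are therefore polynomials in $\varepsilon$ of degree at most $n+m+1$. Only finitely many such polynomials occur, so the graph of nodes and edges is the same for all small $\varepsilon$. We keep $\varepsilon$ as a symbol and compare polynomials lexicographically, starting with the constant term.

**Algorithm 3.3:** Given $\Gamma$ and $\eta^0,\dots,\eta^k$, proceed as follows.

(a) Follow the ray of Lemma 3.2 to its endpoint.

(b) Leave the current node by its other edge. If $z_i$ or $s_i$ has just become zero, its complement enters the basis. If a station has just been reached, change to the stage on its other side and let $t$ enter. A lexicographic ratio test gives the next node.

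(c) Stop at station $k+1$. Output the constant terms $(x^*,y^*)$ of $(\bar x,\bar y)$.

By Lemma 3.2 no node is repeated, and the algorithm terminates. It may return to earlier stages on the way. The tableau has $m$ rows and $O(m)$ columns, including the coefficients of the right hand side. A step takes $O(m^2)$ arithmetic operations, whatever the value of $k$. For rational data, all numbers have polynomial length by Cramer's rule.

## 4. Illustration of the algorithm

Player 1 chooses *Out*, *High*, or *Low*. After *High* or *Low*, which she cannot distinguish, player 2 chooses *left* or *right*. The payoffs, with a parameter $\kappa\ge2$, are as follows.

| | *left* | *right* |
|---|---|---|
| *Out* | $0,\ 0$ | $0,\ 0$ |
| *High* | $1,\ \kappa$ | $-2,\ 0$ |
| *Low* | $-1,\ 0$ | $-1,\ 1$ |

There are two components of perfect equilibria. One is the point (*High*, *left*). In the other, player 1 plays *Out*, and *left* has probability at most $2/3$. The second component contains the proper equilibrium (*Out*, *right*), because against *right* the mistake *High* costs more than *Low*.

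Let $p_H,p_L$ be the weights of a tremble on *High* and *Low*. Since *Low* is never a best response, $\kappa p_H>p_L$ makes *left* the only best response in the perturbed game, and then player 1 abandons *Out*. If $p$ is uniform on $X$, the second component thus withstands the tremble with probability at most $1/(\kappa+1)$.

Choose a positive starting vector with $\kappa p_H<p_L$ and $q=(1/2,1/2)$. Let $k=1$, with a tremble $\eta^1$ that satisfies the opposite strict inequality. Ignoring terms of order $\varepsilon^2$, the path is the following.

1. In stage 0, the best responses are *Out* and *right*, and $t$ falls to $\varepsilon$. The algorithm of von Stengel, van den Elzen, and Talman would continue to $t=0$ and return (*Out*, *right*).

2. In stage 1, the tremble turns towards $\eta^1$ until player 2 is indifferent. The probability of *left* then rises to $2/3$, where *High* becomes a best response.

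3. As $x_{High}$ grows, the tremble must turn back to keep player 2 indifferent. The path re-enters stage 0, and $t$ rises with $x_{High}=t(p_L/\kappa-p_H)$. At $t=2/3$, the variable $y_{right}=1/3-t/2$ reaches zero.

4. Player 1 moves his remaining weight from *Out* to *High*. The path then runs through all remaining stages with *High* and *left*, and the output is (*High*, *left*).

## 5. Proper equilibria and stable components

By a *point* of a bounded edge we mean a convex combination of its two nodes, with weights independent of $\varepsilon$. It is a vector of polynomials. Its *truncation at degree $i$* is obtained by deleting all terms of higher degree. Its *limit* is the constant term of $(\bar x,\bar y)$. The next lemma applies to all edges, whether or not the algorithm visits them.

**Lemma 5.1:** *Consider a point of an edge in stage $j\ge0$. For all sufficiently small $\varepsilon>0$:*

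*(a) Its truncation at degree $n+1$ is an equilibrium of $\Gamma_\varepsilon(\eta)$, where $\eta$ is the tremble of stage $j$ at the truncated value of $t$.*

*(b) If the point is at station $i\ge0$, its truncation at degree 1 is an equilibrium of $\Gamma(\varepsilon\eta^i)$.*

*(c) If $j\ge1$, its limit is an equilibrium of $\Gamma$ and equals the constant term of $(x,y)$. If $j=0$, its limit is an equilibrium of $\Gamma(t_0\eta^0)$, where $t_0$ is the constant term of $t$.*

**Proof:** A polynomial is nonnegative for small $\varepsilon$ if and only if it is zero or its first nonzero coefficient is positive. Truncation preserves this property. It therefore preserves the sign constraints and the pattern, and keeps $t$ between its truncated bounds. Since $W$ and $\psi^j$ are constant, the truncated point satisfies (3.5) with $\varphi^j$ truncated.

Truncating $\varphi^j$ at degree $n+1$ removes only the terms added against degeneracy. Truncating at degree 1 also replaces $w$ by $0$, so that $a=a'=0$ by Lemma 3.1. At degree 0, the tremble becomes $0$ if $j\ge1$, and $t_0\eta^0$ if $j=0$. In each case we obtain (3.4) for the stated game. ∎

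By (c), the limits in stage 0 lie in the solution set of the homotopy followed by von Stengel, van den Elzen, and Talman, with $t_0$ in the role of their variable $z_0$. The later stages decide whether a component reached in this way is accepted.

**Lemma 5.2:** *Let $0<\varepsilon<1/2$ and $p_\emptyset\le1-\varepsilon$. Let $(x,a,a')$ be a best response in $\Gamma_\varepsilon(\eta)$ to $\bar y$, and let $r$ and $\ell$ be the regrets and losses against $\bar y$. Then $\bar x$ is a positive plan and $r^\top x=0$. If $p=0$, then $\ell_\sigma>\ell_\tau$ implies $\bar x_\sigma\le n\varepsilon\,\bar x_\tau$.*

**Proof:** We have $E\bar x=e$ and $\bar x\ge\lambda>0$. By (2.3), the payoff is

$$u_0-r^\top p-r^\top x-\ell^\top\lambda .$$

For every $\lambda\in\Pi(w)$, selecting choices of regret zero in (3.3) gives a feasible $x$ with $r^\top x=0$. So in a best response, $r^\top x=0$ and $\lambda$ minimizes $\ell^\top\lambda$ over $\Pi(w)$. If $\ell_\rho>\ell_\tau$, every minimizing permutation of $w$ gives $\rho$ a smaller weight than $\tau$. Taking convex combinations, we get $\lambda_\rho\le\varepsilon\lambda_\tau$.

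Now let $p=0$ and $\ell_\sigma>\ell_\tau$. Since $\ell_\sigma>0$, there is a longest prefix $\sigma'$ of $\sigma$ with positive regret. Then $x_{\sigma'}=0$, and every $\rho$ with prefix $\sigma'$ has $\ell_\rho\ge\ell_{\sigma'}=\ell_\sigma$. Hence

$$\bar x_\sigma\le\bar x_{\sigma'}=(T\lambda)_{\sigma'}\le n\varepsilon\lambda_\tau\le n\varepsilon\,\bar x_\tau.\qquad∎$$

The passage from such inequalities to the normal form is due to Zhang et al. (2026) and Hou, Cao, and Dang (2026). We include a direct proof.

**Lemma 5.3:** *For each $\alpha\in(0,1)$ there is $\theta>0$, depending only on $\alpha$ and the game tree, with the following property. Let $\ell$ be the losses against $\bar y\in Y$, and let $x\in X$ be positive with $x_\sigma\le\theta x_\tau$ whenever $\ell_\sigma>\ell_\tau$. Then $x$ is the plan of a completely mixed strategy $\mu$ with $\mu(\pi)\le\alpha\mu(\pi')$ whenever $\pi$ earns less than $\pi'$ against $\bar y$.*

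**Proof:** Let $N$ be the number of pure strategies of player 1, and choose

$$0<\theta<\min\{1/(2n),\ (\alpha/2)^N/(2N)\}.$$

Put $r(\pi)=\sum_\sigma r_\sigma\pi[\sigma]$, so that $\pi$ earns $u_0-r(\pi)$. Let $i(\pi)$ be the number of pure strategies that earn more than $\pi$. Define

$$\xi(\pi)=\min\{x_\sigma\mid\ell_\sigma\le r(\pi)\},\qquad \mu'(\pi)=\frac{(\alpha/2)^{i(\pi)}\,\xi(\pi)}{2N}>0 .$$

If $\pi[\sigma]=1$, then $\ell_\sigma\le r(\pi)$ and so $\xi(\pi)\le x_\sigma$. The remainder $x-\sum_\pi\mu'(\pi)\pi[\cdot]$ therefore lies between $x/2$ and $x$. It satisfies the homogeneous equations in (2.1).

We decompose the remainder in rounds. In each round, choose a sequence $\sigma$ of largest loss in its current support. We construct a pure strategy $\pi$ whose plan lies in that support, with $\pi[\sigma]=1$ and $r(\pi)=\ell_\sigma$. We then subtract the largest multiple of $\pi[\cdot]$ that leaves the remainder nonnegative.

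The strategy $\pi$ makes the choices in $\sigma$, whose prefixes are all in the support. Going down the tree, consider any other information set $h$ with $\pi[\sigma_h]=1$. By induction $\sigma_h$ is in the support. We need a sequence $\sigma_hc$ in the support with regret zero.

- If $\ell_{\sigma_h}=\ell_\sigma$, then some $\sigma_hc$ is in the support, and its regret is zero by the maximality of $\ell_\sigma$.
- If $\ell_{\sigma_h}<\ell_\sigma$, take any $\tau=\sigma_hc$ of regret zero, so that $\ell_\tau<\ell_\sigma$. Each earlier multiple was subtracted from the coordinate chosen in its round, whose loss is at least $\ell_\sigma$. These multiples therefore total at most $\sum_{\rho:\ell_\rho\ge\ell_\sigma}x_\rho\le n\theta x_\tau<x_\tau/2$. So $\tau$ is still in the support.

Complete $\pi$ arbitrarily at the remaining information sets. Each round removes a sequence played by $\pi$ from the support. So the process ends with remainder zero and uses no strategy twice. Let $\mu''(\pi)$ be the multiple subtracted for $\pi$, or zero if $\pi$ is not used. Then $\mu=\mu'+\mu''$ is a completely mixed strategy with plan $x$.

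Suppose $r(\pi)>r(\pi')$. Then $i(\pi)>i(\pi')$ and $\xi(\pi)\le\xi(\pi')$, so $\mu'(\pi)\le(\alpha/2)\mu'(\pi')$. If $\pi$ was used in a round with sequence $\sigma$, then $\ell_\sigma=r(\pi)>r(\pi')$, and

$$\mu''(\pi)\le x_\sigma\le\theta\,\xi(\pi')\le(\alpha/2)\mu'(\pi').$$

Adding the two bounds gives $\mu(\pi)\le\alpha\mu(\pi')$. ∎

**Theorem 5.4:** *For any starting vector $\eta^0$ and any trembles $\eta^1,\dots,\eta^k$, Algorithm 3.3 computes a normal form proper equilibrium. The component of normal form perfect equilibria that contains it withstands each of $\eta^0,\eta^1,\dots,\eta^k$.*

**Proof:** Take any node at station $k+1$. By Lemma 5.1(a), its limit is approached by equilibria $(\bar x,\bar y)$ of $\Gamma_\varepsilon(0)$ as $\varepsilon\to0$. Apply Lemmas 5.2 and 5.3 to both players. For every $\alpha$ and all sufficiently small $\varepsilon$, the plans $\bar x,\bar y$ come from an $\alpha$-proper pair of mixed strategies. As $\alpha$ and $\varepsilon$ tend to zero, a subsequence of these pairs converges to a proper equilibrium. Its plans are the limit of the node. In particular, $(x^*,y^*)$ is normal form proper.

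The path changes stage only at stations, so it visits station 0. Consider the part of the path that starts at its last visit there. This part stays in stages $1,\dots,k+1$ and visits each of the stations $0,\dots,k+1$. By Lemma 5.1(c), the limits of its points form a polygonal path of equilibria of $\Gamma$, which ends at $(x^*,y^*)$.

All these equilibria are perfect. Indeed, fix a point and let $x(\varepsilon)$ and $\bar y(\varepsilon)$ come from its truncation at degree $n+1$. By Lemma 5.2, $\bar y(\varepsilon)$ is positive, and the regrets against it vanish on the support of $x(\varepsilon)$. For small $\varepsilon$, this support contains that of the constant term $x(0)$. So $x(0)$ is a best response to a positive plan. The same holds for player 2.

The polygonal path therefore lies in one component $K$ of perfect equilibria. For each $j=0,\dots,k$, it contains the limit of a node at station $j$. By Lemma 5.1(b), equilibria of $\Gamma(\varepsilon\eta^j)$ converge to that limit. So $K$ withstands $\eta^j$. ∎

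**Theorem 5.5:** *Let $\Gamma$ be an extensive two-person game with perfect recall and $n$ sequences. Let $\nu$ be any distribution on trembles, let $\delta,\gamma\in(0,1)$, and draw $\eta^1,\dots,\eta^k$ independently from $\nu$, where*

$$k\ \ge\ \frac{n\ln2+\ln(1/\gamma)}{\delta}. \tag{5.1}$$

*Then Algorithm 3.3 always computes a normal form proper equilibrium. With probability at least $1-\gamma$, for all starting vectors simultaneously, the component of normal form perfect equilibria that contains the output is $(\nu,\delta)$-stable.*

**Proof:** The components do not depend on the sample, and the sets $R(K)$ are measurable by Lemma 2.1(b). A component $K$ with $\nu(R(K))<1-\delta$ withstands all $k$ sampled trembles with probability at most

$$(1-\delta)^k\le \exp(-\delta k)\le\gamma\,2^{-n}.$$

By Lemma 2.1(a), the probability that some such component does so is at most $\gamma$. Outside this event, every component that withstands the sample is $(\nu,\delta)$-stable. By Theorem 5.4, the output lies in such a component for every starting vector. ∎

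Stability is asserted for the component, since in general no single equilibrium has it. For generic payoffs at the leaves, there are only finitely many equilibrium outcomes (Kreps and Wilson, 1982; Govindan and Wilson, 2001), so the outcome is constant on each component. In that case, with probability at least $1-\gamma$, the outcome of $(x^*,y^*)$ is a limit of equilibrium outcomes of $\Gamma(t\eta)$ for all $\eta$ outside a set of probability at most $\delta$.

Exact computation requires rational samples, which costs little for natural distributions. Suppose $\nu$ is the image of the uniform distribution on $[0,1]^D$ under a map with rational coefficients that is affine in each coordinate separately. Uniformly random behavior strategies at information sets with two choices are an example. By Lemma 2.1(b), the preimage of $R(K)$ meets each axis-parallel line in at most $2^n$ intervals. Rounding the coordinates down to $L$ bits, one at a time, therefore changes $\nu(R(K))$ by at most $D\,2^{n-L}$.

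## 6. Complexity for games with finitely many outcomes

In this section all data are rational, and the game is assumed to have finitely many equilibrium outcomes. An outcome withstands a tremble, or is stable, if the set of all equilibria with that outcome has this property.

The class PPA (Papadimitriou, 1994) consists of the search problems that reduce in polynomial time to the following one. A graph of maximum degree two is given by a procedure that lists the neighbors of a vertex in polynomial time. Given one vertex of degree one, find another. PPA is contained in TFNP, the class of total search problems with short solutions that can be checked in polynomial time. Our reductions have to be correct only for games that satisfy the assumption above.

Lemma 3.2 alone does not give membership in PPA. A node at station $k+1$ that is off the computed path need not be connected to the other stations. We therefore follow several paths together.

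**Theorem 6.1:** *For games with finitely many equilibrium outcomes, finding a normal form proper equilibrium whose outcome withstands given trembles $\eta^1,\dots,\eta^k$ is in PPA. If the trembles are sampled as in Theorem 5.5, then with probability at least $1-\gamma$ every such outcome is $(\nu,\delta)$-stable.*

**Proof:** Choose any rational starting vector, and add zero trembles so that $L=k+1$ is a power of two. In the graph of Lemma 3.2, nodes are named by their stage or station and their basis. They can be recognized, and their neighbors found, in polynomial time. Close the ray with an extra vertex $\infty$.

Let $V_j$ be the set of nodes at station $j$. Let $\mathcal G_0$ be the subgraph formed by stages $-1$ and $0$. Its vertices of degree one are $\infty$ and those in $V_0$. For $1\le j\le L$, let $\mathcal G_j$ be the subgraph formed by stages $1,\dots,j$. Its vertices of degree one are those in $V_0\cup V_j$. All other degrees in these subgraphs are two.

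Color each node of $\mathcal G_L$ by the outcome of its limit. By Lemma 5.1(c), the limits along an edge form a segment of equilibria. There are finitely many outcomes, so adjacent nodes have the same color.

A *tuple of type $j$* is a tuple $(v_1,\dots,v_L)$ of nodes of one color with

$$v_i\in V_i\ \ (i<j),\qquad v_j\in\mathcal G_j,\qquad v_i\in V_0\ \ (i>j).$$

Join two tuples of type $j$ if they differ only by moving $v_j$ along an edge of $\mathcal G_j$. A tuple can have two types only if these are consecutive, say $j$ and $j+1$, with $v_j\in V_j$ and $v_{j+1}\in V_0$. It then has one edge of each type. Thus every tuple has degree two, except that those in $V_0^L$ and in $V_1\times\dots\times V_L$ have degree one.

Add the graph $\mathcal G_0$, and join each of its vertices $v\in V_0$ to the tuple $(v,\dots,v)$. Pair the nonconstant tuples in $V_0^L$ as follows. Write such a tuple as the repetition of a block of length $2^i$, with $i$ minimal. Then $i\ge1$, and the two halves of the block differ. Exchange the halves in every block. This preserves $i$ and the color, and is an involution without fixed points. Join each such tuple to its image.

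The only vertices of degree one are now $\infty$ and the tuples in $V_1\times\dots\times V_L$. In such a tuple, the limit of $v_L$ is normal form proper by the first paragraph of the proof of Theorem 5.4. Its outcome is the color of every $v_j$, so it withstands every $\eta^j$ by Lemma 5.1(b).

Finally, the outcome is constant on each polytope $Q^0_{IJ}$, so there are at most $2^n$ outcomes. The estimate in the proof of Theorem 5.5 applies to them. ∎

The tolerance $\delta$ cannot be expected to disappear from this theorem. The conclusion of the next result implies that the polynomial hierarchy collapses (Yap, 1983).

**Proposition 6.2:** *If finding a stable outcome, for games with finitely many equilibrium outcomes, reduces in polynomial time to a problem in TFNP, then* coNP $\subseteq$ NP/poly.

**Proof:** We add an outside option to the familiar clause–variable game. Let $\Phi$ be a formula in conjunctive normal form with at most three variables per clause. Let $N$ be the number of pairs of a clause and a variable in it.

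Player 1 chooses *Out*, which pays both players $1-1/(3N)$, or *In*. After *In*, chance draws one of the $N$ pairs uniformly. Player 1 learns only the clause and chooses values for its variables that satisfy it. Player 2 learns only the variable and chooses its value. Both receive 1 if they agree on that variable, and 0 otherwise.

Suppose a pure strategy that plays *In* is a best response to $\bar y$. At each of the $N$ pairs it then disagrees with $\bar y$ with probability at most $1/3$. So it always gives a variable the value that $\bar y$ chooses with probability at least $2/3$. These values form a satisfying assignment $\beta$, determined by $\bar y$. The strategy is the one, $\pi_\beta$, that answers according to $\beta$.

In an equilibrium where *In* has positive probability, player 1 therefore uses a single $\pi_\beta$ after *In*. Player 2 must then play $\beta$, and *Out* has probability zero. So there are finitely many equilibrium outcomes. If $\Phi$ is unsatisfiable, *Out* is the only one.

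Suppose $\Phi$ has exactly one satisfying assignment $\beta$, and let $\eta=(\pi_\beta[\cdot],0)$. In any equilibrium of $\Gamma(t\eta)$ with $t>0$, *In* has positive probability and is followed only by $\pi_\beta$. Again player 2 plays $\beta$, and *Out* has probability zero. By Lemma 2.1(c), the outcome *Out* is not stable.

Under the hypothesis, a solution of the TFNP instance that decodes to *Out* is a short certificate. It exists if $\Phi$ is unsatisfiable, and does not exist if $\Phi$ has exactly one satisfying assignment.

Valiant and Vazirani (1986) give a randomized polynomial time map that preserves unsatisfiability, and turns a satisfiable formula into a uniquely satisfiable one with inverse polynomial probability. Its output can be put in the above form without changing the number of solutions. Repeat the map polynomially often and fix the random bits as advice, so that every satisfiable formula of the given length has a uniquely satisfiable image. A formula of that length is then unsatisfiable if and only if all its images have certificates. ∎

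## 7. Comparison with other algorithms

The algorithm of von Stengel, van den Elzen, and Talman (2002), which builds on van den Elzen and Talman (1991) and Koller, Megiddo, and von Stengel (1996), corresponds to stage 0. Its output is perfect and withstands the starting vector. Our stronger conclusion costs a logarithmic factor in the dimension of the tableau and the pivots of the additional stages. We have no polynomial bound on the number of pivots and report no experiments.

With $k=0$, Algorithm 3.3 is a finite pivoting method for a normal form proper equilibrium with a free starting vector. This special case is assembled from known ideas. Kohlberg and Mertens (1986) obtained properness by letting players permute mistake probabilities. Sørensen (2012) made this compact with sorting networks, and Miltersen and Sørensen (2010) used symbolic perturbations in the sequence form. Zhang et al. (2026) and Hou, Cao, and Dang (2026) showed that it suffices to rank sequences. The guarantee in those two papers is properness, which admits the equilibrium (*Out*, *right*) of Section 4.

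The device of passing through several perturbations, and leaving a component when the path turns back, is due to Wilson (1992). He also perturbs payoffs, which we do not. His guarantee concerns perfection and a fixed list of perturbations. Trembles that favor single strategies can say very little about the others, as the following game shows. It is in the spirit of examples by Banks and Sobel (1987) and Cho and Kreps (1987).

Player 1 chooses *Out*, with payoffs $(0,0)$, or one of $H_1,H_2$. Player 2, who cannot distinguish these two, chooses $c_0$, $c_1$, or $c_2$. The payoffs are $(1,1-\theta)$ after $(H_i,c_0)$, $(-3,1)$ after $(H_i,c_i)$, and $(-1,0)$ after $(H_i,c_{3-i})$, where $0<\theta<1/2$. The outcome *Out* withstands every tremble in which some $H_i$ has more than the share $1-\theta$ of the weight on $\{H_1,H_2\}$, because player 2 then answers $c_i$.

It withstands no tremble in which both shares are below $1-\theta$. To deter entry, some $c_i$ with $i\ne0$ must have positive probability in the limit. In the perturbed games, $H_i$ must then have conditional probability at least $1-\theta$. So $c_{3-i}$ is not a best response, and for small trembles $H_i$ earns less than $H_{3-i}$. Then $H_i$ is played only by mistake, and its conditional probability is below $1-\theta$, a contradiction.

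Thus *Out* passes every test in which $H_1$ and $H_2$ tremble with different orders of magnitude, yet withstands a uniformly random tremble with probability only $2\theta$. For $\delta<1-2\theta$, Theorem 5.5 excludes it with probability at least $1-\gamma$.

Finally, Jansen and Vermeulen (2001) give a procedure that determines all Kohlberg–Mertens stable sets of a bimatrix game, and so needs the normal form. Algorithm 3.3 settles for $(\nu,\delta)$-stability. In exchange it follows a single path in the sequence form, and the number of trembles that it tests is linear in the size of the game tree for fixed $\delta$ and $\gamma$.
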